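# Sharp Limits of Mean-Field Variational Bayes for Chance-Constrained Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Jaiswal, Honnappa and Rao replace the posterior in a chance-constrained program by a mean-field approximation. They observe that, under positive correlation, the approximate feasible set can contain points that the posterior rejects, and they suggest fitting the approximation to the feasible set itself. We determine how much any such method can achieve. Consider a nonnegatively correlated Gaussian posterior in dimension $d$ and $m$ linear constraints with nonnegative weights, and require the approximation to accept no point that the posterior rejects. For $2\le m\le d$, the worst-case factor by which safety margins must grow is of exact order $d^{1/4}\sqrt{\log m}$. The lower bound holds for every product measure, without moment or shape assumptions. A diagonal Gaussian with a shifted mean attains it, whereas inflating variances alone costs at least $\sqrt d$. For $m=1$ the order is $d^{1/4}$ for log-concave factors, but the loss disappears for unrestricted factors. Indeed, we show that quantiles of weighted sums of independent variables approximate every continuous function of the weights on the simplex.

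## 1 Introduction

Suppose a designer chooses activity levels $x^l\in\mathbb R^d_+$ and capacities $b_l\in\mathbb R$, for $l=1,\dots,m$, while the unit loads $\xi\in\mathbb R^d$ must be learned from data. Given a cost $f$, a posterior $\pi$ and a confidence level $\beta\in(1/2,1)$, the Bayesian joint chance-constrained program is

$$
\text{minimize }\ \mathbb E_\pi[f(x,b,\xi)]\quad\text{s.t.}\quad \pi\big(\langle x^l,\xi\rangle\le b_l,\ l=1,\dots,m\big)\ge\beta. \tag{BJCCP}
$$

Jaiswal et al. (2020, 2021) study this program for general constraint functions. They replace $\pi$ by a variational Bayes (VB) approximation $q$, which here gives

$$
\text{minimize }\ \mathbb E_q[f(x,b,\xi)]\quad\text{s.t.}\quad q\big(\langle x^l,\xi\rangle\le b_l,\ l=1,\dots,m\big)\ge\beta. \tag{VBJCCP}
$$

Their results concern consistency and the probability of accepting a fixed infeasible point. They do not compare the two feasible sets at the scale of the posterior spread, where the confidence level matters. At that scale their bivariate Gaussian example exposes a defect: with positive correlation, the mean-field set extends beyond the posterior's set. The 2020 paper proposes, as future work, a risk-sensitive VB method whose risk is the deviation between the two sets.

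We find the limit of every such method over the mean-field family. Call $q$ *safe* if it accepts only designs that $\pi$ accepts. Its *distortion* is the least factor $D$ such that it accepts every design that remains feasible when the posterior standard deviations are multiplied by $D$. For Gaussian posteriors with nonnegative correlations, the best worst-case distortion is as follows, with implied constants depending only on $\beta$.

| Variational family | $m=1$ | $2\le m\le d$ |
|---|---|---|
| Diagonal Gaussians with the posterior mean | $\sqrt d$ | $\ge\sqrt d$ |
| All diagonal Gaussians, or all log-concave products | $\asymp d^{1/4}$ | $\asymp d^{1/4}\sqrt{\log m}$ |
| All product measures | $1$ | $\asymp d^{1/4}\sqrt{\log m}$ |

The closest impossibility result we know is that of Margossian et al. (2025). They show that a factorized approximation to a correlated target matches at most one of its marginal variances, marginal precisions and generalized variance. Odgers et al. (2026) show that Gaussian mean-field VB can overestimate predictive variance, and Plummer (2026) gives a local analysis of the decision-relevant directions that a family misses. Our bounds instead optimize over all product measures and give the exact order in the dimension. They also differ from the price of correlations of Agrawal et al. (2012), where the marginals are held fixed. It is well known that quantiles of independent heavy-tailed sums can be superadditive (Ibragimov, 2009; Chen et al., 2026). To our knowledge, it is new that they can approximate an arbitrary shape.

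Our lower bounds concern one approximation that represents the whole feasible set. They do not apply when $q$ is refitted for each decision, as in the loss-calibrated formulation of Jaiswal et al. (2019), which builds on Lacoste-Julien et al. (2011). We leave open the exact order when $m$ is superpolynomial in $d$.

## 2 Safe Mean-Field Approximation for Chance-Constrained Design

Write $\alpha=1-\beta$ and $z=\Phi^{-1}(\beta)>0$, where $\Phi$ is the standard normal distribution function. Throughout, $c$ and $C$ denote positive constants that depend only on $\beta$ and may change between occurrences. For a law $P$ on $\mathbb R^d$, define the feasible set

$$
F_m(P)=\Big\{(x^l,b_l)_{l\le m}\in(\mathbb R^d_+\times\mathbb R)^m:\ P\big(\langle x^l,\xi\rangle\le b_l\text{ for all }l\big)\ge\beta\Big\}.
$$

For $\pi=\mathcal N(\mu,\Sigma)$ put $\pi_D=\mathcal N(\mu,D^2\Sigma)$. The distortion $D_m(q,\pi)$ is the infimum of all $D\ge1$ such that

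$$
F_m(\pi_D)\subseteq F_m(q)\subseteq F_m(\pi), \tag{1}
$$

and is infinite if there is no such $D$. The two inclusions express two requirements.

1. *Safety.* Every design accepted by (VBJCCP) has posterior confidence at least $\beta$.
2. *Efficiency.* The approximation is no more conservative than a posterior that is $D$ times as wide.

For example, $n$ observations from $\mathcal N(\xi,\Sigma_0)$ and a flat prior give $\pi=\mathcal N(\bar X_n,\Sigma_0/n)$. Then $\pi_D$ has the spread of a posterior based on $n/D^2$ observations. Distortion is unchanged when both laws are translated or their coordinates are rescaled by positive factors. So the optimal distortion is the same for every $n$, and $D^2$ measures a loss of effective sample size that more data does not remove.

Distortion is nondecreasing in $m$, because a system can be padded with the constraint $0\le0$. For $m=1$ it has a simple form. Let $V_P(x)=\inf\{b:P(\langle x,\xi\rangle\le b)\ge\beta\}$ and $\|x\|_\Sigma=(x^T\Sigma x)^{1/2}$. When $\mu=0$, condition (1) reads

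$$
z\|x\|_\Sigma\le V_q(x)\le Dz\|x\|_\Sigma\qquad\text{for all }x\in\mathbb R^d_+. \tag{2}
$$

Let $\mathcal G_d$ be the class of nondegenerate Gaussians on $\mathbb R^d$ with $\Sigma_{ij}\ge0$ for all $i,j$. The table above reports $\sup_{\pi\in\mathcal G_d}\inf_q D_m(q,\pi)$ for each family. Appendix A describes the hard posterior, and Appendix B treats the standard mean-field fits and the first row of the table.

### 2.1 Theoretical limits of (VBJCCP)

We state the results here and prove them in Appendix C. The first is a lower bound that no choice of divergence or factors can avoid.

**Proposition 2.1.** *For $2\le m\le d$ there is $\pi\in\mathcal G_d$ such that every product measure $q$ satisfies*
$$D_m(q,\pi)\ge c\,d^{1/4}\sqrt{\log m}.$$

The bound is attained by moving some means in the conservative direction. Biased Gaussians serve a similar purpose in navigation error bounds (Rife et al., 2006). Here the main issue is which coordinates to move.

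**Proposition 2.2.** *For every $\pi\in\mathcal G_d$ and $m\ge1$ there is a diagonal Gaussian $q$ with*
$$D_m(q,\pi)\le C\,d^{1/4}\sqrt{\log(2m)}.$$
*It is computed from $(\mu,\Sigma)$ by one convex quadratic program. For $m=1$ one can achieve $D_1(q,\pi)\le2d^{1/4}$ with $F_1(q)$ convex.*

Thus, under joint constraints, the best safe mean-field approximation loses a worst-case factor of order $\sqrt d\log m$ in effective sample size. A single constraint behaves quite differently. Let $\Delta=\{x\in\mathbb R^d_+:\sum_i x_i=1\}$.

**Proposition 2.3.** *For every continuous $h:\Delta\to\mathbb R$ and every $\varepsilon>0$, there is a product measure $q$ with bounded density and compact support such that*
$$\sup_{x\in\Delta}|V_q(x)-h(x)|\le\varepsilon.$$
*In particular, for every nondegenerate Gaussian $\pi$, the infimum of $D_1(q,\pi)$ over product measures is $1$.*

The first statement applies equally to non-Gaussian posteriors with continuous $V_\pi$. It also shows that independence alone gives no convexity, since $h$ is arbitrary. This is an existence result: we claim neither an efficient construction nor exact convexity of $F_1(q)$ when $h$ is convex.

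Jaiswal et al. (2020) suggest log-concave families as a way to retain convexity. Within the mean-field class, that restriction restores the polynomial loss.

**Proposition 2.4.** *For every $d$ there is $\pi\in\mathcal G_d$ such that every product $q$ of log-concave laws satisfies $D_1(q,\pi)\ge c\,d^{1/4}$.*

Finally, both sign restrictions are needed for the joint problem to have a finite answer.

**Proposition 2.5.** *There is $d_0(\beta)$ such that, for each fixed $d\ge d_0$, the best distortion over product measures is unbounded in $\pi$ in each of the following cases:*

*(a) $m\ge2$ and negative correlations are allowed;*

*(b) $m\ge1$, $\pi\in\mathcal G_d$, and the weights $x^l$ range over all of $\mathbb R^d$.*

## References

Agrawal, S., Ding, Y., Saberi, A. and Ye, Y. (2012). Price of correlations in stochastic optimization. *Operations Research* 60.

Chen, Y., Lin, L. and Wang, R. (2026). Universal Value-at-Risk superadditivity. arXiv:2606.22884.

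Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. *Studia Mathematica* 52.

Ibragimov, R. (2009). Portfolio diversification and value at risk under thick-tailedness. *Quantitative Finance* 9.

Jaiswal, P., Honnappa, H. and Rao, V. A. (2019). Risk-sensitive variational Bayes: formulations and bounds. arXiv:1903.05220.

Jaiswal, P., Honnappa, H. and Rao, V. A. (2020). Variational Bayesian methods for stochastically constrained system design problems. arXiv:2001.01404.

Jaiswal, P., Honnappa, H. and Rao, V. A. (2021). Bayesian joint chance constrained optimization: approximations and statistical consistency. arXiv:2106.12199.

Lacoste-Julien, S., Huszár, F. and Ghahramani, Z. (2011). Approximate inference for the loss-calibrated Bayesian. *AISTATS*.

Margossian, C. C., Pillaud-Vivien, L. and Saul, L. K. (2025). Variational inference for uncertainty quantification: an analysis of trade-offs. *Journal of Machine Learning Research* 26.

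Odgers, J., Riegler, B., Swaroop, S. and Fortuin, V. (2026). Gaussian mean field variational inference can overestimate predictive variance. arXiv:2606.25745.

Plummer, S. (2026). Decision-sufficient posterior approximation. arXiv:2610.11038.

Rife, J., Pullen, S., Enge, P. and Pervan, B. (2006). Paired overbounding for nonideal LAAS and WAAS error distributions. *IEEE Transactions on Aerospace and Electronic Systems* 42.

Rogozin, B. A. (1961). An estimate for concentration functions. *Theory of Probability and Its Applications* 6.

## A A Hard System Design Problem

Consider $r$ sites and $k$ products, and let $\xi_{ij}$ be the centered unit load of product $j$ at site $i$. Most of the uncertainty is shared within a site. The posterior $\pi^{r,k}\in\mathcal G_{rk}$ is the law of

$$
\xi_{ij}=Z_i+k^{-1/2}Z_{ij},\qquad i\in[r],\ j\in[k],
$$

where all the $Z$'s are independent standard normals. We call sites rows and products columns.

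Row sums are independent with standard deviation about $k$, so protecting $m$ rows takes a margin of order $k\sqrt{\log m}$. Column sums are nearly equal to one another, so protecting $m\le k$ columns takes a margin of order only $\sqrt r$.

Under a product measure, log moment generating functions add over cells, and their total is the same whether computed by rows or by columns. For $r\asymp k$ this suggests a distortion of order $\sqrt{k\log m}$. The work in Appendix C.1 is to obtain exponential moments from (1) alone. Proposition 2.3 shows that this step must use $m\ge2$.

A lower bound for $\pi^{r,k}$ extends to every $d\ge rk$: append independent coordinates and give them weight zero.

## B Other Mean-Field Approaches to (BJCCP)

The product measure minimizing $\mathrm{KL}(q\|\pi)$ is Gaussian with mean $\mu$ and variances $1/(\Sigma^{-1})_{ii}$. Unless $\Sigma$ is diagonal, one of these is smaller than $\Sigma_{ii}$ (see Margossian et al., 2025). This fit is then unsafe in the direction $e_i$. Matching the marginals instead is unsafe in the direction $e_i+e_j$ whenever $\Sigma_{ij}>0$.

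The obvious repair is to keep the mean and inflate the variances. Normalize so that $\mu=0$ and $\Sigma_{ii}=1$. For $\pi\in\mathcal G_d$,

$$
\|x\|_2\le\|x\|_\Sigma\le\|x\|_1\qquad(x\in\mathbb R^d_+). \tag{3}
$$

Hence $\mathcal N(0,dI)$ satisfies (2) with $D=\sqrt d$. Conversely, suppose $\mathcal N(0,\operatorname{diag}(a_i^2))$ satisfies (2). Taking $x=e_i$ and $x=\mathbf 1$ gives $\mathbf 1^T\Sigma\mathbf 1\le\sum_i a_i^2\le dD^2$. Letting all correlations tend to one shows that the worst-case value is exactly $\sqrt d$.

## C Proofs

For a real random variable $X$, let $Q(X,t)=\sup_a\mathbb P(a\le X\le a+t)$. We use the Kolmogorov–Rogozin inequality (Rogozin, 1961): there is an absolute constant $C_0$ such that, for independent $X_i$ and $t>0$,

$$
\sum_i\big(1-Q(X_i,t)\big)\le C_0\,Q\Big(\sum_iX_i,\,t\Big)^{-2}. \tag{4}
$$

### C.1 Proof of Proposition 2.1

Set $C_1=(1+9C_0/\alpha^2)/\alpha^2$ and $K=\lceil2C_1\rceil+1$. Take $\pi=\pi^{r,k}$ with $r=Kk$, and first assume $2\le m\le k/4$. Let $q$ be a product measure satisfying (1). In this subsection $\mathbb P$ and $\mathbb E$ refer to $q$. Define

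$$
t=D\sqrt{8r/\alpha},\qquad \delta=1-\beta^{1/m},\qquad
\rho=\frac\delta\alpha=\Big(\sum_{l=0}^{m-1}\beta^{l/m}\Big)^{-1}\le\frac2{m+1}\le\frac23 .
$$

For nonzero $x\ge0$, the constraint $\langle x,\xi\rangle\le0$ is infeasible under $\pi$, and therefore under $q$. Thus

$$
\mathbb P(\langle x,\xi\rangle\ge0)\ge\alpha\qquad\text{for all }x\ge0. \tag{5}
$$

For $I\subseteq[r]$, call column $j$ *$I$-good* if $\mathbb P\big(\sum_{i\in I,\,i>a}\xi_{ij}>t\big)\le\delta$ for every $a\ge0$.

**Lemma C.1.** *For each $I$, fewer than $m$ columns fail to be $I$-good.*

*Proof.* Choose $m$ distinct columns and one such sum from each. Apply Kolmogorov's maximal inequality, at level $s=\sqrt{2r/\alpha}$, to the $Z_i$ and to each of the $m$ sequences $k^{-1/2}Z_{ij}$. Under $\pi_D$, all $m$ sums are then at most $2Ds=t$ with probability at least
$$1-\frac r{s^2}-\frac{mr}{ks^2}\ge\beta.$$
By (1), this event has probability at least $\beta=(1-\delta)^m$ under $q$. The sums are independent under $q$, so they cannot each exceed $t$ with probability greater than $\delta$. ∎

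Put $p_{ij}=\mathbb P(\xi_{ij}>2t)$.

**Lemma C.2.** *If column $j$ is $[r]$-good, then $p:=\sum_ip_{ij}\le C_1\delta$.*

*Proof.* Chebyshev's inequality under $\pi_D$ and (1) give $\mathbb P(\xi_{ij}\le t)\ge\beta$, so $p_{ij}<\beta$. An interval of length $t$ misses either $(-\infty,t]$ or $(2t,\infty)$. Hence $1-Q(\xi_{ij},t)\ge p_{ij}$. By (5), the column sum lies in $[0,t]$ with probability at least $\alpha-\delta\ge\alpha/3$. So (4) gives $p\le9C_0/\alpha^2$.

Let $M$ count the indices $i$ for which $\xi_{ij}>2t$ and $\sum_{i'\ne i}\xi_{i'j}\ge0$. Independence and (5) give $\mathbb EM\ge\alpha p$. Dropping the second condition gives $\mathbb EM^2\le p+p^2$. If $M\ge1$, the column sum exceeds $t$. By the second moment inequality,
$$\delta\ge\mathbb P(M\ge1)\ge\frac{\alpha^2p}{1+p}\ge\frac p{C_1}.\qquad∎$$

Let $Y_{ij}=\min(\xi_{ij},2t)$ and $\lambda=\log(1/\rho)/(6t)$. The next proof is a one-sided version of the stopping arguments of Ottaviani and of Hoffmann-Jørgensen (1974), with (5) replacing symmetry.

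**Lemma C.3.** *If column $j$ is $I$-good, then $\mathbb E\exp\big(\lambda\sum_{i\in I}Y_{ij}\big)\le2e^{\lambda t}$.*

*Proof.* Fix $a$, and stop the sums $\sum_{i\in I,\,a<i\le b}\xi_{ij}$ at the first $b$ where they exceed $t$. By independence and (5), the remaining terms have a nonnegative sum with conditional probability at least $\alpha$. So such a $b$ exists with probability at most $\delta/\alpha=\rho$. The same bound holds for the smaller variables $Y_{ij}$.

Read $(Y_{ij})_{i\in I}$ in order, closing a block whenever its sum exceeds $t$. If $M$ is the number of closed blocks, then $\mathbb P(M\ge l)\le\rho^l$ for every $l$. Each closed block has sum at most $3t$, and the remainder has sum at most $t$. Comparison with a geometric variable gives
$$
\mathbb E\exp\Big(\lambda\sum_{i\in I}Y_{ij}\Big)\le e^{\lambda t}\,\mathbb E\rho^{-M/2}\le e^{\lambda t}\frac{1-\rho}{1-\sqrt\rho}\le2e^{\lambda t}.\qquad∎
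$$

*Proof of Proposition 2.1.* Let $J_0$ be the set of $[r]$-good columns. By Lemma C.2, at most $2C_1k$ rows have $\sum_{j\in J_0}p_{ij}>\delta/2$. Choose a set $I$ of exactly $k$ other rows. Let $J$ consist of the columns in $J_0$ that are also $I$-good. Lemma C.1 gives $|J|\ge k-2m\ge k/2$.

Put $\Lambda_i=\log\mathbb E\exp(\lambda\sum_{j\in J}Y_{ij})$. By independence and Lemma C.3,

$$
\sum_{i\in I}\Lambda_i=\sum_{j\in J}\log\mathbb E\exp\Big(\lambda\sum_{i\in I}Y_{ij}\Big)\le k(\lambda t+\log2). \tag{6}
$$

We now bound the left side from below. Let $u=|J|\,\Phi^{-1}(1-\delta)>0$. Under $\pi$, the row sums $\sum_{j\in J}\xi_{ij}$ are independent centered Gaussians with variance greater than $|J|^2$. Bounding any $m$ of them by $u$ is therefore infeasible under $\pi$, and hence under $q$. It follows that fewer than $m$ rows satisfy $\mathbb P(\sum_{j\in J}\xi_{ij}>u)\le\delta$.

For $i\in I$, truncation changes the row sum with probability at most $\delta/2$. So at least $k-m\ge3k/4$ rows of $I$ satisfy $\Lambda_i\ge\lambda u-\log(2/\delta)$. By (5), every row of $I$ satisfies $\Lambda_i\ge\log(\alpha-\delta/2)\ge-\log(2/\delta)$. Inserting these bounds in (6) gives

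$$
\tfrac34\lambda u\le\lambda t+\log(4/\alpha)+\log(1/\rho)\le C\lambda t,
$$

where the last step uses $6\lambda t=\log(1/\rho)\ge\log(3/2)$. Since $\delta\le1/(m+1)$, we also have $u\ge ck\sqrt{\log m}$. As $t=D\sqrt{8Kk/\alpha}$, we conclude that $D\ge c\sqrt{k\log m}$.

For large $d$ and any $2\le m\le d$, apply this with $k=\lfloor\sqrt{d/K}\rfloor$ and $m'=\min(m,\lfloor k/4\rfloor)$. Then $\log m'\ge c\log m$, and monotonicity in $m$ gives the claim. For bounded $d$ the claim follows from $D\ge1$. ∎

### C.2 Proof of Proposition 2.2

Normalize so that $\mu=0$ and $\Sigma_{ii}=1$. For $H\subseteq[d]$, let $x_H$ be $x$ with the coordinates outside $H$ set to zero. The quadratic program below has the form of the dual of a soft-margin support vector machine.

**Lemma C.4.** *There is $H\subseteq[d]$ such that $\Sigma_{H^cH^c}\preceq\sqrt d\,I$ and $\|x_H\|_1\le d^{1/4}\|x\|_\Sigma$ for all $x\ge0$.*

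*Proof.* Let $w$ minimize $\frac12w^T\Sigma w-\sqrt d\sum_iw_i$ over $[0,1]^d$, and put $H=\{i:w_i<1\}$. Optimality gives $(\Sigma w)_i\le\sqrt d$ when $w_i>0$, and $(\Sigma w)_i\ge\sqrt d$ when $i\in H$.

Since $w=1$ on $H^c$ and $\Sigma$ has nonnegative entries, the row sums of $\Sigma_{H^cH^c}$ are at most $\sqrt d$. This proves the first claim. Also $w^T\Sigma w\le d^{3/2}$, so for $x\ge0$,
$$\sqrt d\,\|x_H\|_1\le x^T\Sigma w\le d^{3/4}\|x\|_\Sigma.\qquad∎$$

*Proof of Proposition 2.2.* For $m=1$, take $q=\mathcal N(z\mathbf 1_H,\sqrt d\,I)$. Then $V_q(x)=z(\|x_H\|_1+d^{1/4}\|x\|_2)$ is convex. The triangle inequality, (3) and Lemma C.4 give (2) with $D=2d^{1/4}$.

For general $m$, set
$$
\zeta=\Phi^{-1}\Big(1-\frac\alpha{2m}\Big),\qquad \kappa=1+\frac{1+\sqrt{2\log(2/\alpha)}}z,\qquad a=\kappa d^{1/4},\qquad q=\mathcal N(\zeta\mathbf 1_H,a^2I).
$$
We verify (1) with $D=(1+\kappa)\zeta d^{1/4}/z$, which suffices because $\zeta\le\sqrt{2\log(2m/\alpha)}$. Constraints with $x^l=0$ are deterministic and can be ignored.

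*Efficiency.* Feasibility under $\pi_D$ implies
$$b_l\ge Dz\|x^l\|_\Sigma\ge\zeta\|x^l_H\|_1+\zeta a\|x^l\|_2.$$
Each constraint then fails under $q$ with probability at most $\alpha/(2m)$, so the system is feasible under $q$.

*Safety.* Suppose the system is feasible under $q$. Then $b_l':=b_l-\zeta\|x^l_H\|_1\ge za\|x^l\|_2>0$. The function
$$\psi(y)=\max\Big\{0,\ \max_l\langle x^l,y\rangle/b'_l\Big\}$$
is convex, positively homogeneous and $1/(za)$-Lipschitz. For a standard Gaussian vector $g$, the variable $\psi(ag)$ has median at most $1$. By the Gaussian Poincaré inequality its standard deviation is at most $1/z$, so $\mathbb E\psi(ag)\le1+1/z$.

Now let $\xi\sim\pi$. The covariance of $\xi_{H^c}$ is at most $\sqrt d\,I$, so $d^{1/4}g$ has the law of $\xi_{H^c}$ plus an independent centered Gaussian. Jensen's inequality gives $\mathbb E\psi(\xi_{H^c})\le(1+1/z)/\kappa$. Moreover, $\psi(\xi_{H^c})$ is a $1/(z\kappa)$-Lipschitz function of a standard Gaussian. Gaussian concentration and the choice of $\kappa$ give $\pi(\psi(\xi_{H^c})>1)\le\alpha/2$.

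By (3) and a union bound, with probability at least $1-\alpha/2$ we also have $\langle x^l,\xi_H\rangle\le\zeta\|x_H^l\|_1$ for every $l$. When this holds and $\psi(\xi_{H^c})\le1$, all the constraints are satisfied. So the system is feasible under $\pi$. ∎

### C.3 Proof of Proposition 2.3

We first use Cauchy mixtures to turn the quantile into a ratio of expectations. We then adjust this ratio on one face of $\Delta$ at a time.

**Definition C.1.** A *mixing law* is a family of independent pairs $(A_i,S_i)$, $i\le d$, with $A_i$ bounded and $1\le S_i<\infty$. For $x\in\Delta$, put
$$
N(x)=\mathbb E\frac{\langle x,A\rangle}{\langle x,S\rangle},\qquad W(x)=\mathbb E\frac1{\langle x,S\rangle},\qquad R(x)=\frac{N(x)}{W(x)}.
$$
These functions are continuous and $0<W\le1$. We call $R$ the *ratio* of the mixing law.

**Lemma C.5.** *For every mixing law and $\varepsilon>0$, some product measure $q$ with bounded density and compact support satisfies $|V_q-R|\le\varepsilon$ on $\Delta$.*

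*Proof.* Let $\Psi$ be the standard Cauchy distribution function and $y=\Psi^{-1}(\beta)$. Take independent standard Cauchy variables $Y_i$, independent of $(A,S)$, and set $\xi_i=A_i+MS_i(Y_i-y)$. The $\xi_i$ are independent and have bounded densities. Conditioning on $(A,S)$, Cauchy stability and Taylor's theorem give

$$
\mathbb P(\langle x,\xi\rangle\le b)=\mathbb E\,\Psi\Big(y+\frac{b-\langle x,A\rangle}{M\langle x,S\rangle}\Big)
=\beta+\frac{\Psi'(y)W(x)}M\big(b-R(x)\big)+O(M^{-2}),
$$

uniformly for $x\in\Delta$ and bounded $b$. Fix $M$ large. The probability is then below $\beta$ at $b=R(x)-\varepsilon$ and above $\beta$ at $b=R(x)+\varepsilon$, by a margin uniform in $x$. Conditioning each $\xi_i$ on a sufficiently long interval preserves both inequalities. ∎

Fix a nonempty $I\subseteq[d]$, and relabel so that $1\in I$. Let $\Delta_I$ be the face of $\Delta$ supported on $I$, and let $\Delta_I^\circ$ be the part where $x_j>0$ for all $j\in I$. For $s\in[0,\infty)^I$ with $s_1=1$, define $\varphi_s(x)=x_1/\langle s,x\rangle$ on $\Delta_I^\circ$.

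**Lemma C.6.** *Let $G$ be a finite linear combination of the $\varphi_s$, and let $\eta\in(0,1)$. There are a constant $K$ and, for each $T\ge1$, finitely valued $B\in\mathbb R$ and $U\in\mathbb R^d_+$ with the following properties.*

1. *$(B,U_1),U_2,\dots,U_d$ are independent, and $\mathbb P(U\ne0)\le\eta$.*
2. *For any fixed random vector $\tilde S\in[1,\infty)^d$ independent of $(B,U)$, the function*
$$G_T(x)=\mathbb E\frac{x_1B}{\langle x,\tilde S+U\rangle}$$
*satisfies $|G_T|\le K$ on $\Delta$. As $T\to\infty$, it converges to $G$ uniformly on compact subsets of $\Delta_I^\circ$.*

*Proof.* Enlarge the set of vectors appearing in $G$ to a list of distinct vectors $s^1,\dots,s^\nu$ that is closed under zeroing coordinates other than the first. Draw independent labels $\ell_j\in\{0,\dots,\nu\}$ for $j\in I$, giving each nonzero value probability $p=\eta/(\nu|I|)$. Set
$$U_j=T^{\ell_j}s_j^{\ell_j}\ \ (j\in I),\qquad U_j=0\ \ (j\notin I),\qquad B=\gamma_{\ell_1}T^{\ell_1}.$$
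Here $s^0=0$, $\gamma_0=0$, and $\gamma_1,\dots,\gamma_\nu$ are chosen below. Property 1 is immediate. With $K=\max_l|\gamma_l|$ we have $|B|\le KU_1$, so $|G_T|\le K$.

Fix $\tilde S$ and the labels, with $\ell_1=l\ge1$. The quantity $x_1T^l/\langle x,\tilde S+U\rangle$ lies in $[0,1]$. It tends to zero if some $j$ has $\ell_j>l$ and $s_j^{\ell_j}>0$. Otherwise it tends to $\varphi_{s'}(x)$, where $s'_j=s^l_j\mathbf 1\{\ell_j=l\}$. Both limits are uniform on compact subsets of $\Delta_I^\circ$. By dominated convergence, uniformly on such sets,
$$G_T\longrightarrow\sum_{l,l'}\gamma_l\,P_{ll'}\,\varphi_{s^{l'}},$$
where the probabilities $P_{ll'}$ depend only on $p$ and the list.

We have $P_{ll}\ge p^{|I|}>0$. For $l'\ne l$, the entry $P_{ll'}$ vanishes unless $s^{l'}$ has strictly smaller support than $s^l$. Ordering the list by support size makes $P$ triangular and invertible. We can therefore choose $\gamma$, independently of $T$ and $\tilde S$, so that the limit is $G$. ∎

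This convergence need not be uniform near the boundary of the face. The next lemma suppresses the boundary error by adding gamma variables of small shape. They multiply $N$ and $W$ by almost the same factor, and that factor is relatively large near the boundary.

**Lemma C.7.** *Let $R$ be the ratio of a mixing law, and let $f\in C(\Delta_I)$ have compact support in $\Delta_I^\circ$. Extend $f$ by zero to*
$$E=\Delta_I\cup\Big\{x\in\Delta:\prod_{j\in I}x_j=0\Big\}.$$
*For every $\varepsilon>0$ there is a mixing law whose ratio $R'$ satisfies $|R'-R-f|\le\varepsilon$ on $E$.*

*Proof.* Let $0<\eta<1/d$. Below, $o(1)$ denotes a quantity that tends to zero with $\eta$, uniformly in $x$ and in all later choices.

*Step 1: choice of $G$.* The functions $1/\langle s,x\rangle$ with $s\in(0,\infty)^I$ span a dense subspace of $C(\Delta_I)$. Indeed, if a signed measure annihilates them, differentiation at $s=\mathbf 1$ shows that all its moments vanish. By homogeneity we may require $s_1=1$.

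Put $w(x)=\prod_{j\in I}x_j^\eta$. The function $fW/(x_1w)$, set to zero on the boundary, is continuous on $\Delta_I$. Approximating it gives a combination $G$ of the $\varphi_s$ with $|wG-fW|\le\eta$ on $\Delta_I^\circ$. Take $K$, $B$ and $U$ from Lemma C.6 for this $G$ and $\eta$.

*Step 2: the new law.* Let $\Gamma_j$, $j\in I$, be independent gamma variables with shape $\eta$ and scale $1$, and let $\Gamma_j=0$ otherwise. Take $(A,S)$, $\Gamma$ and $(B,U)$ independent. For $L\ge1$, define
$$\tilde S=S+L\Gamma,\qquad S'=\tilde S+U,\qquad A'=A+L^{-|I|\eta}Be_1.$$
Then $(A',S')$ is a mixing law.

Let $\omega(x)=\prod_{j\in I}(1+Lx_j)^{-\eta}$, and let $X$ be either $1$ or $\langle x,A\rangle$. We have
$$
\mathbb E\frac X{\langle x,\tilde S\rangle}=\int_0^\infty\mathbb E\big[Xe^{-u\langle x,S\rangle}\big]\prod_{j\in I}(1+uLx_j)^{-\eta}\,du.
$$
Each quotient $(1+uLx_j)/(1+Lx_j)$ lies between $1$ and $u$. Therefore
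$$
\Big|\frac1{\omega(x)}\mathbb E\frac X{\langle x,\tilde S\rangle}-\mathbb E\frac X{\langle x,S\rangle}\Big|
\le\|X\|_\infty\int_0^\infty e^{-u}\big|u^{-|I|\eta}-1\big|\,du=o(1).
$$
The vector $U$ is nonnegative, independent of $(A,\tilde S)$, and zero with probability at least $1-\eta$. Replacing $\tilde S$ by $S'$ thus changes the expectation by at most $\eta\|X\|_\infty\mathbb E[1/\langle x,\tilde S\rangle]=\omega(x)\,o(1)$. Writing $w_L(x)=\prod_{j\in I}(x_j+1/L)^\eta=L^{-|I|\eta}/\omega(x)$, we obtain

$$
R'=\frac{N+w_LG_T+o(1)}{W+o(1)}\qquad\text{on }\Delta. \tag{7}
$$

*Step 3: choice of $L$ and $T$.* Choose $\theta\in(0,1)$ so small that $2K(2\theta)^\eta\le\eta$ and $f=0$ wherever $\min_{j\in I}x_j<\theta$. In that region, $L\ge1/\theta$ gives $|w_LG_T|\le2K(2\theta)^\eta\le\eta$ for every $T$.

The rest of $E$ is a compact subset of $\Delta_I^\circ$. There $w_L\to w$ uniformly as $L\to\infty$, and $G_T\to G$ uniformly for each fixed $L$. Choosing first $L$ and then $T$ large gives $|w_LG_T-fW|\le2\eta$ on all of $E$. Since $\min_\Delta W>0$, equation (7) yields $R'=R+f+o(1)$ on $E$. Taking $\eta$ small completes the proof. ∎

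*Proof of Proposition 2.3.* Order the $2^d-1$ nonempty faces by nondecreasing dimension, and start from $A=0$, $S=\mathbf 1$. Fix $\tau>0$. Suppose $|R-h|\le2l\tau$ on the first $l$ faces, and let $\Delta_I$ be the next face. Its relative boundary consists of earlier faces, and $\prod_{j\in I}x_j=0$ on every earlier face. The function
$$f=\operatorname{sign}(h-R)\,\big(|h-R|-(2l+1)\tau\big)_+$$
on $\Delta_I$ is continuous and has compact support in $\Delta_I^\circ$. Lemma C.7 with error $\tau$ gives $|R'-h|\le2(l+1)\tau$ on the first $l+1$ faces. After all faces are treated, the error is at most $2^{d+1}\tau$. Since $\tau$ is arbitrary, Lemma C.5 proves the first assertion.

For the second, center $\pi$ and take $h(x)=z\|x\|_\Sigma+\varepsilon$. By homogeneity, (2) holds with $D=1+2\varepsilon/(z\min_{x\in\Delta}\|x\|_\Sigma)$, which tends to $1$ as $\varepsilon\to0$. ∎

### C.4 Proof of Proposition 2.4

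Take $\pi=\pi^{k,k}$ with $k=\lfloor\sqrt d\rfloor$. We may assume $k$ is large. Let $q$ be a log-concave product satisfying (2), and take all moments under $q$. Chebyshev's inequality gives

$$
\big|V_q(x)-\mathbb E\langle x,\xi\rangle\big|\le\operatorname{sd}(\langle x,\xi\rangle)/\sqrt\alpha. \tag{8}
$$

Let $X_j$ be the sum of column $j$, and $\sigma_j$ its standard deviation. The indicator of a column has $\Sigma$-norm $\sqrt{k+1}$. Put $t=Dz\sqrt{k+1}$.

Each $X_j$ is log-concave, so $\mathbb E|X_j-\mathbb EX_j|^3$ is at most an absolute constant times $\sigma_j^3$. By the Berry–Esseen theorem there is an integer $k_0=k_0(\beta)$ with the following property. For any $k_0$ columns with $\sigma_j>0$, the $\beta$-quantile of $X=\sum_jX_j/\sigma_j$ is at least $\mathbb EX+\frac z2\sqrt{k_0}$.

Call a column *wide* if $\sigma_j\ge4\sqrt{k_0}\,t/z$. For a group of $k_0$ wide columns, (2) and the triangle inequality bound this quantile above by $\sum_jt/\sigma_j\le\frac z4\sqrt{k_0}$. Hence $\mathbb EX\le-\frac z4\sqrt{k_0}$. By (8), the sum over $k_1$ disjoint such groups has quantile at most
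$$-\tfrac z4k_1\sqrt{k_0}+\sqrt{k_0k_1/\alpha}.$$
This is negative for $k_1>16/(z^2\alpha)$, contradicting (2). So at most $C$ columns are wide.

Let $J$ be the set of remaining columns, so that $|J|\ge k/2$. For $j\in J$ we have $\sigma_j\le Ct$, and (8) gives $\mathbb EX_j\le Ct$. By (2), each row sum over $J$ has quantile at least $z|J|$. Apply (8) to these sums and average over the $k$ rows. Additivity of means and variances, together with Cauchy–Schwarz, gives
$$
z|J|\le\frac1k\sum_{j\in J}\mathbb EX_j+\Big(\frac1{\alpha k}\sum_{j\in J}\sigma_j^2\Big)^{1/2}\le Ct.
$$
Thus $D\ge c\sqrt k$. ∎

### C.5 Proof of Proposition 2.5

Let $\pi$ consist of $2k$ independent centered Gaussian pairs $(\xi_i,\xi_i')$ with unit variances and $\operatorname{Var}(\xi_i+\xi_i')=s^2\in(0,2)$. This example also serves for (b). That problem is invariant under sign changes of coordinates, and negating every $\xi_i'$ makes the correlations nonnegative.

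Suppose a product measure $q$ satisfies (1), and set $t=Ds\sqrt{8k/\alpha}$. Split the pairs into two groups of $k$, and let $X_1,X_2$ be the sums of all coordinates in each group. Chebyshev's inequality gives $\pi_D(|X_l|>t/2)\le\alpha/2$.

In case (a), (1) and independence give $q(X_l\le t)\ge\sqrt\beta$ for some $l$, while safety gives $q(X_l\le0)<\beta$. In case (b), the two single constraints $\pm X_1\le t/2$ give $q(|X_1|\le t/2)\ge2\beta-1$. In either case, some group satisfies
$$Q(X_l,t)\ge\min\{\sqrt\beta-\beta,\ 2\beta-1\}$$
under $q$.

Fix $k=k(\beta)$ large. By (4), some pair in that group satisfies
$$\big(1-Q(\xi_i,t)\big)+\big(1-Q(\xi_i',t)\big)<\alpha.$$
So there are closed intervals $J,J'$ of length $t$ with $q(\xi_i\in J,\ \xi_i'\in J')>\beta$. Safety forces both right endpoints to be at least $z$. Hence $q(\xi_i+\xi_i'\ge2z-2t)>1/2$. Efficiency gives $q(\xi_i+\xi_i'\le t)\ge\beta>1/2$.

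These two events intersect, so $3t\ge2z$, which means $D\ge c/s$. Letting $s\to0$ proves both claims with $d_0=4k$. ∎
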